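# STATIONARY EQUILIBRIA OF NO-GAP BARGAINING WITH FREQUENT OFFERS

Claude

*Autonomous unpublished manuscript*

This paper finds the leading-order behavior, as the discount factor $\delta$ tends to one, of all stationary equilibria of seller-offer bargaining without a gap. The buyer's quantile function $v$ is assumed to satisfy power bounds and to be absolutely continuous with bounded elasticity. The limits of profit divided by $\sqrt{1-\delta}$ are exactly the positive solutions of $rr''=cv^2$, $r(0)=r'(0)=0$, in which $c$ is nondecreasing and lies between $1/2$ and $1$. The coefficient $c$ measures the discontinuities of the equilibrium. Under the same assumptions, and for $\delta$ near one, continuous (strong-Markov) equilibria exist, are not unique, and are asymptotically the worst stationary equilibria for the seller.

## 1. Introduction.

Equilibrium strategies in dynamic games may jump even when the primitives are smooth. Ausubel and Deneckere (1990) extended Berge's Theorem of the Maximum so that dynamic programming can accommodate such jumps. Their leading application is a seller who makes repeated offers to a privately informed buyer or, equivalently, a durable goods monopolist. They note that this game often has no equilibrium in continuous strategies.

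We study the case of "no gap," in which the lowest valuation equals the seller's cost of zero. The basic general result is the following.

**Theorem** (Ausubel and Deneckere, 1989; Gul, Sonnenschein and Wilson, 1986): A stationary (weak-Markov) equilibrium exists for every distribution of valuations and every $\delta<1$. As $\delta\to1$, the initial offer in stationary equilibria converges to zero.

This leaves open how much the seller earns, how much the stationary equilibria differ from one another, when their discontinuities can be avoided, and whether the discontinuities matter for payoffs.

The closest earlier work concerns special distributions. Stokey (1981) and Sobel and Takahashi (1983) computed continuous equilibria for uniform and power distributions, and in these profit is of order $\sqrt{1-\delta}$. Gul, Sonnenschein and Wilson (1986) proved a uniqueness result for analytic strategies, and showed that the uniform distribution also has a continuum of discontinuous stationary equilibria. Step-function equilibria produce a similar indeterminacy in Krusell and Smith (2003). Later studies of frequent offers in richer models, such as Deneckere and Liang (2006), Fuchs and Skrzypacz (2010) and Ortner (2017), describe the limit of unscaled profit, which here is zero. We know of no classification of the stationary equilibria for a general class of distributions, and of no general existence theorem for continuous ones.

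We use two assumptions on the quantile function $v$: power bounds (A1), and absolute continuity with bounded elasticity (A2). Both hold for every power distribution, and for every density on an interval $[0,\bar v]$ that is bounded and bounded away from zero. There are four results.

First, under (A1), profit in every stationary equilibrium is of exact order $\sqrt{1-\delta}$.

Second, under (A1), every limit $r$ of rescaled profit, viewed as a function of the remaining mass of buyers, solves
$$r\,r''=c\,v^2,\qquad \tfrac12\le c\le 1 .$$
If $v$ is absolutely continuous, then $c=(1+H)/2$, where $H$ is the Herfindahl index of the jumps in the seller's price schedule over one round of bargaining. Moreover, $c$ is then nondecreasing.

Third, under (A1) and (A2), there is no other restriction: every nondecreasing $c$ with values in $[1/2,1]$ occurs. The limiting profits fill an interval, whose upper end is between $\sqrt2$ and $2$ times its lower end.

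Finally, under (A1) and (A2), a continuum of continuous equilibria exists for every $\delta$ near one. They all converge to the lower end of that interval. Given (A1), assumption (A2) is also necessary for their existence, except possibly at the highest valuation.

Section 2 describes the model and proves the square-root law. Section 3 derives the limit equation from the geometry of the price schedule. Section 4 constructs equilibria and proves the main theorems. Section 5 works out the uniform case.

## 2. The Square-Root Law.

The buyer's type $x$ is uniform on $[0,1]$ and his valuation is $v(x)$. The function $v$ is nondecreasing and right-continuous, with $v(0)=0$ and $v>0$ elsewhere. The seller makes one offer per period, and both parties discount by $\delta\in(0,1)$. Write
$$\epsilon=1-\delta,\qquad h=\sqrt{1-\delta}.$$

The state is $x$ when the types $[0,x]$ remain. We use the standard description of equilibrium (Fudenberg, Levine and Tirole, 1985; Ausubel and Deneckere, 1989). A ***stationary equilibrium*** consists of a nonnegative, nondecreasing, right-continuous reservation price function $P$ and a continuous profit function $R$ such that
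$$R(x)=\max_{0\le y\le x}L_y(x),\qquad\text{where } L_y(x)=(x-y)P(y)+\delta R(y), \tag{1}$$
$$P(x)=\epsilon v(x)+\delta p(x),\qquad\text{where } p(x)=P(t(x)). \tag{2}$$
Here $t(x)$ is the largest maximizer in (1), and $p(x)$ is the seller's offer in state $x$. Equation (2) makes type $x$ indifferent between paying $P(x)$ now and $p(x)$ next period.

The equilibrium is ***continuous*** if $P$ is continuous. If $P$ is also strictly increasing, every offer up to $P(1)$ is the reservation price of exactly one type. The seller then never needs to randomize or to recall her last offer, so the equilibrium is strong-Markov.

Our assumptions are as follows.

**(A1)** There are $K\ge1$ and $0<\alpha\le\beta$ such that $K^{-1}(y/x)^\beta\le v(y)/v(x)\le K(y/x)^\alpha$ whenever $0<y\le x\le1$.

**(A2)** The function $v$ is absolutely continuous, and $xv'(x)/v(x)$ is essentially bounded.

Assumption (A1) permits atoms and holes in the distribution. It implies $\int_0^x v(s)\,ds/s\le Kv(x)/\alpha$. Under (A2) we enlarge $\beta$ so that $xv'\le\beta v$. The letter $C$ denotes positive constants that depend only on $K,\alpha,\beta$.

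Fix an equilibrium. From (2), $p\le P\le v$ and $P\ge\epsilon v$. Hence, for $x>0$, we have $R(x)>0$ and $0<t(x)<x$.

If $x<y$, a seller in state $x$ can imitate an optimal sequence of states $(y_n)$ from $y$ by choosing $\min\{y_n,x\}$. Therefore $R(y)-R(x)\le(y-x)P(y)$, which gives $L_y(x)\le R(x)$. So $R$ is the upper envelope of *all* the lines $L_y$. It is convex, and $p(x)$ is a subgradient at $x$. Thus $p$ is nondecreasing, right-continuous by (2), and $R(x)=\int_0^xp$. Consequently
$$R(x)-L_y(x)=\epsilon R(y)-\int_y^x\big(P(y)-p(s)\big)\,ds. \tag{3}$$

For $0<\pi\le p(1)$, let $X(\pi)=\min\{x:p(x)\ge\pi\}$, and let $\Lambda_\pi$ be the supporting line of $R$ with slope $\pi$. Let $Z$ be the closure in $(0,p(1)]$ of the set of positive values of $p$. The gaps of $Z$ are the jumps of $p$, and $X$ is constant on each gap.

**Lemma 1**: (a) For each $\pi\in Z$ there is a unique $y=Y(\pi)$ that satisfies $P(y)=\pi$ and is a maximizer in (1) at some state. The maps $Y$ and $S=p\circ Y:Z\to Z$ are nondecreasing, $Y(p(x))=t(x)$, and
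$$\Lambda_\pi(z)=\epsilon v(y)(z-y)+\delta\Lambda_{S(\pi)}(z)\quad\text{for all }z. \tag{4}$$
(b) If $0<\pi\le\min\{P(y),p(1)\}$, then
$$\int_0^\pi\big(X(\sigma)-y\big)^+d\sigma\le\epsilon R(y), \tag{5}$$
with equality when $\pi\in Z$ and $y=Y(\pi)$.

**Proof**: The left side of (5) equals $\int_y^1(\pi-p(s))^+ds$. So (5) follows from (3), and equality holds if $P(y)=\pi$ and $y$ is a maximizer at some state. For given $\pi$, equality can hold for only one $y$, since $R$ is strictly increasing. This proves uniqueness.

Each $\pi\in Z$ equals $p(x)$ or $p(x-)$ for some $x>0$. In the first case take $y=t(x)$. In the second, let $y$ be a limit point of $t(x')$ as $x'\uparrow x$. Then $R(x)=(x-y)\pi+\delta R(y)$, so $y<x$. Upper semicontinuity gives $P(y)\ge\pi$, and (1) gives $P(y)\le\pi$.

Monotonicity follows from $P(Y(\pi))=\pi$. Finally, $\Lambda_\pi=L_y$ and $\Lambda_{S(\pi)}(z)=R(y)+p(y)(z-y)$, so (4) follows from (2). Q.E.D.

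**Theorem 1**: Assume (A1). There are $C$ and $\delta_0<1$ such that, in every stationary equilibrium with $\delta>\delta_0$ and for every $x\in(0,1]$:

(a) $hv(x)/C\le R(x)/x\le p(x)\le Chv(x)$; and

(b) $hx/C\le x-t(x)\le Chx$.

**Proof**: For $y<z$, combine $R(z)\ge L_y(z)$ with $R(y)\ge R(z)-(z-y)p(z)$ to obtain
$$\epsilon R(z)\ge(z-y)\big[\epsilon v(y)-\delta(p(z)-p(y))\big].$$
Sum this over $N$ equal subintervals of $[x/4,x/2]$, and use $p(x/2)\le2R(x)/x$. The result is
$$\Big(N+\frac1{2N\epsilon}\Big)R(x)\ge \frac{x\,v(x/4)}4 .$$
Taking $N=\lceil1/h\rceil$ gives $R(x)\ge\kappa hxv(x)$, where $\kappa=4^{-\beta}/(10K)$. Convexity gives $R(x)\le xp(x)$.

Let $y=t(x)$. Since $P(y)-p(y)\le\epsilon v(y)$, equation (3) yields $x-y\ge R(y)/v(y)\ge\kappa hy$. This proves the lower bound in (b), and shows that
$$t^n(x)\le(1+\kappa h)^{-n}x. \tag{6}$$
Iterating (2) and using (A1), we complete the proof of (a):
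$$p(x)=\epsilon\sum_{n\ge1}\delta^{n-1}v(t^n(x))\le\frac{K\epsilon v(x)}{(1+\kappa h)^\alpha-1}\le Chv(x).$$

Choose $\delta_0$ so that $p\le v/2$, and let $D=x-t(x)$. On $[t(x),x]$ the function $p$ rises by at most $\epsilon v(t(x))$. Hence on some quarter $[y,y+D/4]$ of this interval it rises by at most $\epsilon v(y)/4$. Since $P(y)-p(y)\ge\epsilon v(y)/2$, equation (3) gives $R(y)\ge Dv(y)/16$. By (a), $D\le Chx$. Q.E.D.

## 3. A Geometrical Description of the Limit.

Let $x_n=t^n(1)$ and $p_n=p(x_n)$ be the equilibrium path. Then $S(p_n)=p_{n+1}$, and by (2) and Theorem 1,
$$p_n-p_{n+1}=\epsilon v(x_{n+1})\,(1+O(h)). \tag{7}$$

Following Section 3 of Ausubel and Deneckere (1990), fill in the jumps in the graph of $p$ with vertical segments. We measure how much of one round's price decline these segments take up. Give each $\pi\in[p_{n+1},p_n]$ the ***phase***
$$\phi_n(\pi)=\frac{\pi-p_{n+1}}{p_n-p_{n+1}},$$
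and let $\Phi_n=\phi_n(Z\cap[p_{n+1},p_n])$. For a closed set $\Phi$ with $\{0,1\}\subset\Phi\subset[0,1]$, let $H(\Phi)$ be the sum of the squared lengths of its gaps. Equivalently,
$$H(\Phi)=4\int_0^1\operatorname{dist}(\sigma,\Phi)\,d\sigma. \tag{8}$$
Thus $H(\Phi_n)=0$ if $p$ is continuous on $[x_{n+1},x_n]$, and $H(\Phi_n)=1$ if $p$ makes its whole rise there in one jump.

We will consider sequences of equilibria with $\delta\to1$, suppressing the index of the sequence. Periods and prices may vary along the sequence. The next lemma says that two equilibrium price paths keep the same relative phase.

**Lemma 2**: Assume (A1), and let $v$ be absolutely continuous. Along a sequence of stationary equilibria with $\delta\to1$, let $m\le n$, let $x_n$ be bounded away from zero, and let $\pi\in Z\cap[p_{m+1},p_m]$. Then $\phi_n(S^{n-m}(\pi))-\phi_m(\pi)\to0$.

**Proof**: For $i\ge m$, put $\pi_i=S^{i-m}(\pi)\in[p_{i+1},p_i]$ and $y_{i+1}=Y(\pi_i)\in[x_{i+2},x_{i+1}]$. Iterating (4) gives, for $j\ge m$,
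$$\frac{\Lambda_{p_j}(z)-\Lambda_{\pi_j}(z)}{\epsilon}=\sum_{i>j}\delta^{i-j-1}\int_{y_i}^{x_i}\big[(z-s)v'(s)-v(s)\big]ds. \tag{9}$$
It suffices to argue along subsequences. We may thus assume that $x_m\to\bar x$, that $x_n$ converges, and that the indicator of $\bigcup_{i>m}[y_i,x_i]$ converges weak* in $L^\infty$ to some $\lambda$. By (6), $\delta^i\to1$ uniformly over those $i$ for which $x_i$ exceeds a given positive number.

Let $x\in(0,\bar x]$, and take any $j\ge m$ with $x_j\to x$. Such $j$ exist by Theorem 1(b). The affine functions (9) converge to
$$z\mapsto\int_0^x\lambda(s)\big[(z-s)v'(s)-v(s)\big]ds,$$
whose slope is $J(x)=\int_0^x\lambda v'$.

Both $\Lambda_{p_j}$ and $\Lambda_{\pi_j}$ touch $R$ in $[x_{j+1},x_j]$, so they meet in that interval. The limit function therefore vanishes at $z=x$. This says that $\int_0^xJ=\int_0^x\lambda v$ for every $x\le\bar x$.

Hence $J=\lambda v$ and $J'=\lambda v'$ almost everywhere, so $J/v$ is constant on $(0,\bar x]$. By (7), $1-\phi_j(\pi_j)\to J(x)/v(x)$. Apply this with $j=m$ and with $j=n$. Q.E.D.

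Given a measurable $c:(0,1]\to[1/2,1]$, consider the problem
$$r\,r''=c\,v^2\ \text{ a.e.},\qquad r(0)=r'(0)=0. \tag{10}$$
A solution is required to be positive on $(0,1]$ and to have an absolutely continuous derivative.

**Theorem 2**: Assume (A1). Every sequence of stationary equilibria with $\delta\to1$ has a subsequence along which:

(a) $p/h\to r'$ and $R/h\to r$ uniformly, where $r$ solves (10) for some measurable $c$ with values in $[1/2,1]$; and

(b) if $v$ is absolutely continuous, then $c=(1+H^*)/2$ a.e., where $H^*$ is nondecreasing and $H(\Phi_n)\to H^*(x)$ whenever $x_n$ tends to a continuity point $x\in(0,1)$ of $H^*$.

**Proof**: By Theorem 1 and (7), $p/h\le Cv$, and for each $\eta>0$ there is $C_\eta$ such that
$$0\le \frac{p(x)-p(y)}h\le C_\eta(x-y+h)\qquad(\eta\le y\le x\le1).$$
Helly's theorem gives a subsequence along which $p/h$ converges pointwise. The limit $r'$ is nondecreasing, continuous, and locally Lipschitz on $(0,1]$. So it is absolutely continuous, and the convergence is uniform. Also $r(x)\ge\kappa xv(x)$.

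*Step 1: Magnifying the graph.* Let $x\in(0,1)$ be a continuity point of $v$, and let $x_n\to x$. Rescale prices and states by
$$\pi\mapsto\frac{\pi-p_n}{\epsilon v(x)},\qquad y\mapsto\frac{(y-x_n)\,v(x)}{h\,r(x)} .$$
By (7), the rescaled $p_{n+i}$ tends to $-i$ for each integer $i$. By Theorem 1(b), the rescaled steps $x_{n+i}-x_{n+i+1}$ are eventually at most $C$. Also, $X$ maps $(p_{j+1},p_j]$ into $(x_{j+1},x_j]$.

Along a further subsequence, therefore, the rescaled $X$ converges to a nondecreasing, left-continuous $\xi:\mathbb R\to\mathbb R$ at the continuity points of $\xi$, and $\xi(\sigma+1)-\xi(\sigma)\le C$. We may also assume that the rescaled $Z$ converges, in the sense of closed convergence, to a set $Z^*\supset\mathbb Z$. If $(\sigma,\sigma')$ is a gap of $Z^*$, then $\xi$ is constant on $(\sigma,\sigma']$.

Define $W(\sigma)=\int_\sigma^{\sigma+1}\xi(s)\,ds-1$. We claim that
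$$W(\sigma)\le\xi(\sigma)\ \text{ for all }\sigma,\quad\text{with equality if }\sigma+1\in Z^*. \tag{11}$$
Note that, in rescaled units, the right side of (5) tends to $1$ when $y\to x$.

Let $\sigma$ be a continuity point of $\xi$. Let $\pi$ have rescaled value $\sigma$, and let $y=X(\pi)$. Then $p(y)\ge\pi$, so $P(y)\ge\pi+\epsilon v(x)(1+o(1))$. Inequality (5) gives $W(\sigma)\le\xi(\sigma)$ in the limit. Left-continuity extends this to all $\sigma$.

If $\sigma+1\in Z^*$, take $\pi\in Z$ with rescaled value tending to $\sigma+1$, and let $y=Y(\pi)$. The rescaled $p(y)$ tends to $\sigma$. Now $X(\pi')\le y$ exactly when $\pi'\le p(y)$. So equality in (5) shows that the rescaled $y$ tends to $W(\sigma)$, and this limit is at least $\xi(\sigma)$. This proves (11).

*Step 2: Averaging over $N$ rounds.* For a closed set $\Phi$ with $\{0,1\}\subset\Phi\subset[0,1]$, let $\sigma^\Phi$ be the least element of $\Phi+\mathbb Z$ that is at least $\sigma$. By (11),
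$$W(\sigma)\le\xi(\sigma)\le W(\sigma^{\{0,1\}}),\qquad\text{and}\qquad \xi(\sigma)=W(\sigma^\Phi)\ \text{ if }Z^*=\Phi+\mathbb Z. \tag{12}$$
Fix a large integer $N$ and put $M=\xi(0)-\xi(-N)$. For $s\in[0,1]$ we have $\xi(s)-\xi(s-N)=M+O(1)$. Here and below, $O(1)$ is bounded by some $C$ independent of $N$ and $x$. Thus
$$\int_{-N}^0[\xi(\sigma+s)-\xi(\sigma)]\,d\sigma=\int_0^s[\xi(\sigma)-\xi(\sigma-N)]\,d\sigma=sM+O(1).$$
Integrating over $s\in[0,1]$,
$$\int_{-N}^0(\xi-W)=N-\tfrac12M+O(1). \tag{13}$$
For $0\le\sigma\le\sigma'\le1$, a telescoping sum gives
$$\sum_{i=1}^N[W(\sigma'-i)-W(\sigma-i)]=\int_\sigma^{\sigma'}[\xi(s)-\xi(s-N)]\,ds=(\sigma'-\sigma)M+O(1).$$
Since $\int_0^1(\sigma^\Phi-\sigma)\,d\sigma=H(\Phi)/2$, it follows that
$$\int_{-N}^0[W(\sigma^\Phi)-W(\sigma)]\,d\sigma=\tfrac12H(\Phi)M+O(1). \tag{14}$$
Together, (12)–(14) give $M/2-O(1)\le N\le M+O(1)$. If $Z^*=\Phi+\mathbb Z$, they give $N=\frac12(1+H(\Phi))M+O(1)$.

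Consider the average slope
$$q=\frac{p_n-p_{n+N}}{h\,(x_n-x_{n+N})}.$$
In rescaled units, $p_n-p_{n+N}$ tends to $N$, and $x_n-x_{n+N}$ is eventually $M+O(1)$. Hence every limit point of $q\,r(x)/v(x)^2$ is within $C/N$ of $[1/2,1]$. It is within $C/N$ of $(1+H(\Phi))/2$ if $Z^*=\Phi+\mathbb Z$.

*Step 3: Proof of (a).* Regard $q$ as a step function on the blocks $(x_{n+N},x_n]$, $n=0,N,2N,\dots$. It is uniformly bounded on each $[y,z]\subset(0,1)$, and $\int_y^zq\to r'(z)-r'(y)$. Steps 1 and 2 apply at almost every $x$, starting from any subsequence. Fatou's lemma, applied from both sides, gives
$$\Big(\frac12-\frac CN\Big)\int_y^z\frac{v^2}r\ \le\ r'(z)-r'(y)\ \le\ \Big(1+\frac CN\Big)\int_y^z\frac{v^2}r .$$
Let $N\to\infty$.

*Step 4: Proof of (b).* By Lemma 2, if $m\le n$ and $x_n$ is bounded away from zero, then $\Phi_m$ lies in an $o(1)$-neighborhood of $\Phi_n$. So $H(\Phi_n)\le H(\Phi_m)+o(1)$, by (8).

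Choose the subsequence so that the step function equal to $H(\Phi_n)$ on $(x_{n+1},x_n]$ converges at all rationals. The limit extends to a nondecreasing $H^*$. Comparison with nearby rationals gives the convergence asserted in (b).

Now carry out Step 1 at a continuity point $x$ of $H^*$. The limits of the sets $\Phi_{n+i}$, $i\in\mathbb Z$, are nested by Lemma 2, and each has index $H^*(x)$. By (8) they all equal one set $\Phi$. Hence $Z^*=\Phi+\mathbb Z$ with $H(\Phi)=H^*(x)$. The argument of Step 3 now yields $c=(1+H^*)/2$. Q.E.D.

The theorem has a simple picture behind it. By (3), the interest $\epsilon R$ on the seller's profit equals the area between her last offer and the graph of $p$. This region has height about $\epsilon v$ and base $D=x-t(x)$. It is roughly a triangle if $p$ is continuous, and a rectangle if $p$ is a staircase with one step per round. So $R\approx cDv$, with $c=1/2$ in the first case and $c=1$ in the second. The average slope of $p=R'$ is $\epsilon v/D$, and therefore $RR''\approx c\,\epsilon v^2$.

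The monotonicity of $c$ reflects the inclusion $S(Z)\subset Z$. As bargaining proceeds, jumps can split, but they cannot merge.

## 4. The Main Theorems.

We first show that $c$ determines $r$.

**Lemma 3**: Assume (A1). For each measurable $c$ with values in $[1/2,1]$, problem (10) has at most one solution $r_c$ on any interval $[0,\bar x]\subset[0,1]$. If $c_j\to c$ a.e. and the $r_{c_j}$ exist, then $r_c$ exists and $r_{c_j}\to r_c$ in $C^1$.

**Proof**: A solution is increasing, so
$$r(x)=\int_0^x(x-s)r''(s)\,ds\ge \frac{x^2v(x/2)^2}{16\,r(x)}.$$
Hence $r\ge xv/C$. This gives $r''\le Cv/x$, and then $r'\le Cv$. Thus $r$, $r'$ and $r''$ are within constant factors of $xv$, $v$ and $v/x$, respectively.

Let $u=r_1/r_2$ be the ratio of two solutions, and suppose that $M=\sup\max\{u,1/u\}>1$. The bounds show that $M<\infty$ and $|(\log u)'|\le C/x$. Moreover,
$$u(x)=\int_0^x\frac{\mu_x(ds)}{u(s)},\qquad\text{where }\ \mu_x(ds)=\frac{(x-s)\,r_2''(s)\,ds}{r_2(x)}$$
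is a probability measure. There is $\ell\in(0,1)$, independent of $x$, such that $u(x)\ge\sqrt M$ implies $u\ge1$ on $[\ell x,x]$. Also $\mu_x([\ell x,x])\ge\eta$ for some $\eta>0$ independent of $x$. Hence
$$\sup u\le\max\{\sqrt M,\ \eta+(1-\eta)M\}<M.$$
The same holds for $1/u$, a contradiction.

The last assertion follows from the bounds, the Arzelà–Ascoli theorem, dominated convergence and uniqueness. Q.E.D.

The next lemma constructs equilibria with at most one jump per round, of a size that we control. The parameter $\gamma$ describes a fictitious extension of the price schedule beyond $x=1$.

**Lemma 4**: Assume (A1) and (A2). There is $\delta_1<1$ such that, for every $\delta>\delta_1$, every continuous $\theta:[0,1]\to[0,1]$ and every $\gamma\in[1,2]$, some stationary equilibrium has the following properties.

(a) $Z\cap[p_{n+1},p_n]=[p_{n+1},\pi_n]\cup\{p_n\}$ for all $n$, where
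$$\pi_n=\max\{S(\pi_{n-1}),\ p_n-\theta(x_n)(p_n-p_{n+1})\}$$
and the first entry is omitted for $n=0$.

(b) If $\theta\equiv0$, then $P$, $p$ and $t$ are continuous and strictly increasing, and the equilibria for different $\gamma$ have different profit functions.

**Proof**: We apply Schauder's theorem to a truncated problem, and then show that the truncations do not bind. Put
$$a=2^{-\beta}/100,\qquad b=10K/(a\alpha),\qquad B=\max\{150b,\,3/a\}.$$
Throughout, $h$ is small in terms of $K,\alpha,\beta$ only.

Let $\mathcal K$ be the set of absolutely continuous $Q$ on $[0,1]$ with $Q(0)=0$ and
$$\frac{hv(x)}{4Bx}\le Q'(x)\le\frac{4Bhv(x)}x\quad\text{a.e.}$$
This is a compact convex subset of $C[0,1]$. Its members satisfy $Q\le Chv\le v/2$.

*Step 1: A price schedule.* Given $Q\in\mathcal K$, let $E=\epsilon v+\delta Q$ and $\tau=E^{-1}\circ Q$. The map $\tau$ is continuous and strictly increasing, with $0<\tau(x)<x$ for $x>0$. So $x_n=\tau^n(1)$ decreases to zero. Define $z_n\in[x_{n+1},x_n]$ by
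$$Q(z_n)=\max\big\{Q(\tau(z_{n-1})),\ Q(x_n)-\theta(x_n)[Q(x_n)-Q(x_{n+1})]\big\},$$
omitting the first entry for $n=0$. The set $\Gamma=\bigcup_n([x_{n+1},z_n]\cup\{x_n\})$ satisfies $\tau(\Gamma)\subset\Gamma$.

Let $\lfloor y\rfloor$ be the largest element of $\Gamma$ not exceeding $y$. Put $p(y)=Q(\lfloor y\rfloor)$ and $p(0)=0$. Then $p$ is nondecreasing and right-continuous. On $[x_{n+1},x_n]$ we have
$$0\le Q-p\le Q(x_n)-Q(x_{n+1})=(E-Q)(x_{n+1})\le\epsilon v.$$
Since $E-Q=\epsilon(v-Q)$, it follows that
$$\epsilon v/2\le E-p\le2\epsilon v. \tag{15}$$

Let $R(x)=\int_0^xp$, and let $\hat R(x)$ be the point of $[ahxv(x),\,bhxv(x)]$ nearest to $R(x)$. By (A2), $\hat R$ is Lipschitz, with $0\le\hat R'\le Chv\le v$. Extend $p$ to the right of $1$ by
$$p(1+s)=p(1)+[E(1)-p(1)]\Big(\frac sd\Big)^\gamma,\qquad d=\frac{(1+1/\gamma)\,\epsilon\hat R(1)}{E(1)-p(1)}\le\frac{4\hat R(1)}{v(1)}.$$

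For $y\in(0,1]$, define $\Pi(y)>p(y)$ by
$$\int_y^\infty\big(\Pi(y)-p(s)\big)^+ds=\epsilon\hat R(y). \tag{16}$$
Then $\Pi$ is strictly increasing, and the choice of $d$ makes $\Pi(1)=E(1)$. Define $X$ from the extended $p$, and let $D(y)=X(\Pi(y))-y$. By (16), $D(y)\ge\epsilon\hat R(y)/\Pi(1)$.

The left side of (16) equals $\int_0^{\Pi(y)}X-y\Pi(y)+R(y)$. Subtracting (16) at $y$ from (16) at $y'>y$ gives
$$\int_{\Pi(y)}^{\Pi(y')}(X(\sigma)-y')\,d\sigma=\int_y^{y'}\big(\Pi(y)-p(s)+\epsilon\hat R'(s)\big)ds.$$
The integrand on the left is at least $D(y)-(y'-y)$. So $\Pi$ is locally Lipschitz on $(0,1]$, and
$$D\,\Pi'=\Pi-p+\epsilon\hat R'\quad\text{a.e.} \tag{17}$$

*Step 2: A fixed point.* Let $\hat D(y)$ be the point of $[hy/B,\,Bhy]$ nearest to $D(y)$. Define
$$\tilde E(x)=\int_0^x\frac{E-p+\epsilon\hat R'}{\hat D},\qquad\tilde Q=\frac{\tilde E-\epsilon v}\delta .$$
By (15), $\tilde E'$ lies between $hv/(2Bx)$ and $3Bhv/x$. Also $0\le\epsilon v'\le\beta h^2v/x$. Hence $\tilde Q\in\mathcal K$.

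To check that $Q\mapsto\tilde Q$ is continuous, let $Q$ converge uniformly in $\mathcal K$. Each $x_n$ and $z_n$ converges, so $p$ converges outside a countable set. Then $\hat R$ converges uniformly, $\hat R'/v$ converges weak*, and $\Pi$ converges pointwise. Also $D(y)$ converges unless the limiting $X$ jumps at $\Pi(y)$, which happens for only countably many $y$. So $v/\hat D$ converges in $L^1$, by dominated convergence. Thus $\tilde Q$ converges pointwise to the image of the limit. Since $\mathcal K$ is compact, it converges uniformly.

Schauder's theorem now gives a fixed point. At the fixed point,
$$\hat D\,E'=E-p+\epsilon\hat R'\quad\text{a.e.} \tag{18}$$

*Step 3: $\hat D=D$ and $E=\Pi$.* We claim that if $|E-\Pi|\le\epsilon v/4$ on $[y,1]$, then
$$\frac{\hat R(y)}{3v(y)}\le D(y)\le\frac{150\hat R(y)}{v(y)}. \tag{19}$$
By (15), $\epsilon v/4\le\Pi-p\le9\epsilon v/4$ on $[y,1]$. The lower bound follows at once from (16).

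For the upper bound, let $D_1=\min\{D(y),1-y\}$, and cut $[y,y+D_1)$ into $18$ equal pieces. On one piece, with left end $y'$, the function $p$ rises by at most $\epsilon v(y)/8$. Equation (16) at $y'$ then gives $D_1\le144\hat R(y')/v(y')$. The excess $D(y)-D_1$ is zero unless $y+D_1=1$, and it is at most $d\le4\hat R(1)/v(1)$. On $[y,y+D_1]$ we have $\hat R/v\le\hat R(y)/v(y)+ChD(y)$. Therefore
$$D(y)\le148\big[\hat R(y)/v(y)+ChD(y)\big],$$
which proves (19) for small $h$.

By the choice of $B$, (19) implies $\hat D(y)=D(y)$. Let $y^*$ be the infimum of those $y$ for which $E=\Pi$ on $[y,1]$, and suppose that $y^*>0$. By continuity, the claim applies throughout some interval $[y^{**},1]$ with $0<y^{**}<y^*$. On that interval, (17) and (18) give $(E-\Pi)'=(E-\Pi)/D$. Since $E(1)=\Pi(1)$, we get $E=\Pi$ there, a contradiction. So $E=\Pi$, and (19) holds, on all of $(0,1]$.

*Step 4: $\hat R=R$.* Use (15), (18), (19) and $\epsilon v'\le\beta bh\,\epsilon v^2/\hat R$ to obtain
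$$\frac{\epsilon v^2}{400\hat R}\le Q'\le\frac{10\,\epsilon v^2}{\hat R}.$$
Since $\hat R\ge ahxv$, the upper bound gives $Q\le bhv$. So $R\le bhxv$.

Suppose that $R(x)<ahxv(x)$ for some $x$. Then $\hat R\le ahxv(x)$ on $[x/2,x]$. Using $p\ge Q-\epsilon v$ and $v(x/2)\ge2^{-\beta}v(x)$,
$$R(x)\ge\frac{x^2}8\cdot\frac{\epsilon\,4^{-\beta}v(x)^2}{400\,ahxv(x)}-\epsilon xv(x)\ge(3a-h)\,hxv(x).$$
This is a contradiction for small $h$. Thus $\hat R=R$, and (16) becomes
$$\int_y^\infty\big(E(y)-p(s)\big)^+ds=\epsilon R(y)\qquad(0<y\le1). \tag{20}$$

*Step 5: Equilibrium.* Let $P=\epsilon v+\delta p$ on $[0,1]$. Then $P\le E$, with equality on $\Gamma$. Identity (3) holds because $R=\int p$. So (20) gives $L_y(x)\le R(x)$ for $y\le x$.

Given $x>0$, let $y=\tau(\lfloor x\rfloor)\in\Gamma$. Then $P(y)=E(y)=p(x)$, and (3) and (20) give $L_y(x)=R(x)$. If $y<y'\le x$, then $E(y')>p(x)$. The integrand of (20) at $y'$ is then positive just to the right of $x$, so $L_{y'}(x)<R(x)$. Hence $t(x)=y$, and (1) and (2) hold.

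In this equilibrium $(x_n)$ is the path of states, $Z=Q(\Gamma)$, and $S\circ Q=Q\circ\tau$ on $\Gamma$. This proves (a).

If $\theta\equiv0$, then $\Gamma=(0,1]$, so $P=E$, $p=Q$ and $t=\tau$. The function $R$ determines $p$ and $P$ on $[0,1]$. Through (20), it therefore determines $\int_1^\infty(\pi-p(s))^+ds$ for $p(1)<\pi\le P(1)$. This integral is a positive multiple of $(\pi-p(1))^{1+1/\gamma}$, so $R$ determines $\gamma$. This proves (b). Q.E.D.

**Theorem 3**: Assume (A1) and (A2).

(a) The uniform limits of $R/\sqrt{1-\delta}$, along sequences of stationary equilibria with $\delta\to1$, are exactly the functions $r_c$ with $c:(0,1]\to[1/2,1]$ nondecreasing. For each such $c$, the solution $r_c$ exists and is the limit of a family containing one equilibrium for every $\delta$ near one.

(b) The limits of $R(1)/\sqrt{1-\delta}$ form an interval $[\underline m,\overline m]$, where $\underline m=r_{1/2}(1)$ and $\sqrt2\,\underline m\le\overline m<2\underline m$. For nondecreasing $c$, we have $r_c(1)=\underline m$ only if $c=1/2$ a.e.

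**Proof**: (a) Theorem 2 shows that every limit has the stated form.

Conversely, let $c$ be nondecreasing. Choose continuous nondecreasing functions $\theta_\delta$, with values in $[0,1]$, that converge to $\sqrt{2c-1}$ at the continuity points of $c$ as $\delta\to1$. Take the corresponding equilibria of Lemma 4.

The price $\omega_m=p_m-\theta_\delta(x_m)(p_m-p_{m+1})$ belongs to $Z$, and $\pi_n=\max_{m\le n}S^{n-m}(\omega_m)$. If $x_n$ is bounded away from zero, Lemma 2 gives
$$1-\phi_n(\pi_n)=\min_{m\le n}\theta_\delta(x_m)+o(1)=\theta_\delta(x_n)+o(1).$$
Since $\Phi_n=[0,\phi_n(\pi_n)]\cup\{1\}$, we have $H(\Phi_n)\to2c(x)-1$ whenever $x_n$ tends to a continuity point $x\in(0,1)$ of $c$. By Theorem 2, every subsequential limit solves (10) with this $c$. By Lemma 3, the whole family converges to $r_c$.

(b) The admissible functions $c$ form a compact convex subset of $L^1$. By Lemma 3, the values $r_c(1)$ form a compact interval. It contains $r_{1/2}(1)$ and $r_1(1)=\sqrt2\,r_{1/2}(1)$.

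Take $c$ right-continuous. Put $\rho=r_{1/2}$, $u=r_c/\rho$ and $w=\rho^2u'$. Then $w'=v^2(c/u-u/2)$. Hence the function
$$G=\frac{w^2}{(v\rho)^2}+\frac{u^2}2-2c\log u$$
satisfies
$$dG=w^2\,d\big((v\rho)^{-2}\big)-2\log u\;dc. \tag{21}$$
In particular, $G$ is nonincreasing wherever $u\ge1$.

Suppose first that $c$ equals a constant $c_0>1/2$ near zero. By Lemma 3, $u=\sqrt{2c_0}>1$ there, and $G=c_0(1-\log 2c_0)<1/2$. At a first point where $u=1$ we would have $G\ge1/2$, contrary to (21). So $u>1$ and $G<1/2$ throughout.

A general $c$ is the pointwise limit of the functions $\max\{c,\ c(1/j),\ 1/2+1/j\}$, which are of this kind. Lemma 3 then gives $u\ge1$ and $G\le1/2$. It follows that $u^2/2-2\log u\le1/2$, which forces $u<2$.

Finally, suppose that $u(1)=1$. Then $G(1)\ge1/2$, so $G\equiv1/2$. Since $v\rho$ is strictly increasing, (21) gives $w\equiv0$. Hence $u\equiv1$ and $c=1/2$ a.e. Q.E.D.

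Thus discontinuities that persist in the limit always raise the seller's profit, and they do so at leading order. They never double it.

We now turn to the question of when discontinuities can be avoided altogether.

**Theorem 4**: Assume (A1).

(a) If (A2) holds, then for every $\delta$ near one there is a continuum of continuous, strong-Markov equilibria.

(b) If a continuous equilibrium exists for some $\delta>\delta_0$, then $v$ is absolutely continuous with bounded elasticity on $[0,1-C\sqrt{1-\delta}]$.

(c) Along any sequence of continuous equilibria with $\delta\to1$, $R/\sqrt{1-\delta}$ converges uniformly to $r_{1/2}$.

**Proof**: (a) This is Lemma 4(b).

(b) Since $P=\epsilon v+\delta p$ is continuous and both terms are nondecreasing, $v$ and $p$ are continuous. So every $\pi\in(0,p(1)]$ is a value of $p$.

Let $0<y\le t(1)$. The left side of (5) is continuous in $\pi$ and vanishes at $\pi=p(y)$. At $\pi=p(1)$ it is at least $\epsilon R(t(1))\ge\epsilon R(y)$. It therefore equals $\epsilon R(y)$ at some $\pi=p(x)$. As in the proof of Lemma 1, this forces $y=Y(\pi)=t(x)$.

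For $y<y'<x$, the inequality $L_{y'}(x)\le L_y(x)$ gives
$$(x-y')\big(P(y')-P(y)\big)\le(y'-y)\big(P(y)-\delta p(y)\big)=(y'-y)\,\epsilon v(y).$$
Also $P(y')-P(y)\ge\epsilon(v(y')-v(y))$. By Theorem 1(b), the upper right derivative of $v$ at $y$ is at most
$$\frac{v(y)}{x-y}\le\frac{Cv(y)}{hy}.$$
So the continuous nondecreasing function $v$ is locally Lipschitz on $(0,t(1)]$, with elasticity at most $C/h$. It is therefore absolutely continuous on $[0,t(1)]$. Finally, $t(1)\ge1-Ch$.

(c) By (b) and the continuity of $v$, the function $v$ is absolutely continuous on $[0,1]$. Every $H(\Phi_n)$ is zero. Apply Theorem 2(b) and Lemma 3. Q.E.D.

For a distribution $F$ with positive density $f$, assumption (A2) says that $zf(z)/F(z)$ is bounded away from zero. Within the class (A1), then, the obstacle to continuous equilibria under frequent offers is a range of valuations in which buyers are too scarce. No smoothness of the density is needed, and atoms are allowed.

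## 5. Conclusion.

The uniform distribution, $v(x)=x$, illustrates the results. A constant coefficient gives $r_c(x)=\sqrt{c/2}\,x^2$. So continuous equilibria earn about $\frac12\sqrt{1-\delta}$. The staircase equilibria obtained from $\theta\equiv1$ earn about $\frac1{\sqrt2}\sqrt{1-\delta}$, and every constant in between also occurs. For $\delta$ near one, no stationary equilibrium earns as much as $\sqrt{1-\delta}$.

If $R$ is proportional to $x^2$, then (2) and (3) force
$$t(x)=\frac{x}{1+h},\qquad P(x)=hx,\qquad R(x)=\frac{h\,x^2}{2(1+h)}.$$
This is the equilibrium of Stokey (1981) and Sobel and Takahashi (1983). By Lemma 4(b), for $\delta$ near one there is also a continuous equilibrium $(P,R)$ in which $R(x)/x^2$ is not constant. For each $\lambda\in(0,1]$, the pair $P(\lambda x)/\lambda$, $R(\lambda x)/\lambda^2$ is again a continuous equilibrium, with profit $R(\lambda)/\lambda^2$. Hence, even in the textbook example, the profits of strong-Markov equilibria include a nondegenerate interval. By Theorem 4(c), these profits all agree to leading order.

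Several cases lie outside our theorems. We have not treated distributions that violate (A1), nor determined which coefficients $c$ occur when (A2) fails. The existence of continuous equilibria also remains open when $\delta$ is far from one, or when (A2) fails only at the highest valuation.
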